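# Quantitative Petz Rigidity for Geodesic Relative Entropies

Claude

*Autonomous unpublished manuscript*

## Abstract

The geodesic relative entropies $D^t$ of Capel and Costa Rico run from the Umegaki entropy ($t=0$) to the Belavkin–Staszewski entropy ($t=1$). For $t<1$, a channel that preserves $D^t$ on a pair of invertible states is Petz sufficient for that pair. We determine how stable this implication is for invertible states in finite dimensions. Let $\delta_t$ be the data-processing deficit of $D^t$, and let $K$ be the condition number of $\sigma^{-1/2}\rho\sigma^{-1/2}$.

Our first main result is the inequality $\delta_t\ge c\,(1-t)K^{-1}\delta_0$ for $0\le t<1$, with an absolute constant $c>0$. Our second is a family of ten-dimensional examples showing that $(1-t)/K$ is the optimal order when $t$ is bounded away from zero and $K$ is large. In these examples every recovery channel makes an error of order one. Our third result is that, for $0<t<1$, the deficit dominates the squared trace-norm error of the ordinary Petz map, with constant $c\,s/(K\log(2/s))$, where $s=\sin\pi t$. The exponent two is optimal. For fixed large $K$, so is the rate at which this constant vanishes at either endpoint, up to the logarithm.

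We also show that the reverse $t$-conditional mutual information of an invertible state, with maximally mixed auxiliary state, is at least $c\,(1-t)d_C^{-2}I(A;C|B)$, however small the eigenvalues of the state are.

## 1 Introduction

The Umegaki relative entropy cannot increase under a quantum channel. By Petz's theorem, it is unchanged exactly when the action of the channel on the two states can be undone [10]. This statement is stable. Starting with Fawzi and Renner [4], a series of works has shown that a small loss of relative entropy implies approximate recovery by rotated Petz maps, independently of the dimension [7, 12, 13]. For the ordinary Petz map there are state-dependent estimates [3, 5]. Yang recently obtained such estimates with the optimal exponent, from an exact boundary-integral formula for the loss [14].

The Belavkin–Staszewski (BS) relative entropy behaves differently, since irreversible channels can preserve it [6]. Its known remainder terms [1, 14] accordingly involve reconstructions that are not channels.

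Capel and Costa Rico [2] connected the two entropies by the *geodesic relative entropies*

$$
D^t(\rho\|\sigma)=(1-t)\operatorname{Tr}\rho\log\rho-\operatorname{Tr}\rho\log\bigl(\rho^{-t/2}\sigma\rho^{-t/2}\bigr),\qquad 0\le t\le1. \tag{1}
$$

They proved that, for every channel $\Phi$, the deficit

$$
\delta_t(\rho,\sigma):=D^t(\rho\|\sigma)-D^t\bigl(\Phi(\rho)\|\Phi(\sigma)\bigr)
$$

is nonnegative. Their rigidity theorem [2, Theorem 7.9] states that, for invertible states and every $t<1$, the deficit vanishes if and only if $\rho$ is recovered by the Petz map

$$
\mathcal P_{\sigma,\Phi}(X)=\sigma^{1/2}\,\Phi^*\bigl(\Phi(\sigma)^{-1/2}X\,\Phi(\sigma)^{-1/2}\bigr)\,\sigma^{1/2}.
$$

To our knowledge, the only quantitative form of this theorem for $0<t<1$ is [2, Corollary 6.12]. It bounds $\delta_t$ below by a multiple of $\|\rho-\mathcal P_{\sigma,\Phi}(\Phi(\rho))\|_1^{4N}$. The constant and the integer $N$ come from the Łojasiewicz inequality, and they depend in an unknown way on the channel, the range of $t$, and lower eigenvalue bounds. Problem 3 of [2, Section 12.1] asks for a computable or a state-independent replacement.

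We answer this question by comparing $\delta_t$ directly with the Umegaki deficit, and we construct examples showing how far the comparison can be improved.

**Standing convention.** Hilbert spaces are finite dimensional and states are invertible unless stated otherwise. The output space of a channel is compressed to the common support of the output states. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. They can be traced through the proofs, and we do not optimize them.

### 1.1 Main results

We set

$$
M:=\|\rho^{-1/2}\sigma\rho^{-1/2}\|_\infty,\qquad M':=\|\sigma^{-1/2}\rho\sigma^{-1/2}\|_\infty,\qquad K:=MM'.
$$

Thus $\sigma\le M\rho$ and $\rho\le M'\sigma$. The number $K$ can be close to one even when both states have very small eigenvalues.

**Comparison of deficits.** For every channel and every $0\le t<1$, Theorem 4.3 gives

$$
\boxed{\ \delta_t(\rho,\sigma)\ \ge\ c\,\frac{1-t}{K}\,\delta_0(\rho,\sigma).\ } \tag{2}
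$$

Every remainder term for the Umegaki entropy therefore transfers to $D^t$.

**Recovery by the ordinary Petz map.** For $0<t<1$, Theorem 4.4 gives

$$
\boxed{\ \delta_t(\rho,\sigma)\ \ge\ \frac{c}{K}\,\frac{\sin\pi t}{\log(2/\sin\pi t)}\,\bigl\|\rho-\mathcal P_{\sigma,\Phi}(\Phi(\rho))\bigr\|_1^2.\ } \tag{3}
$$

**Optimality.** Fix $t_0>0$. For $t_0\le t<1$ and large $K$, Theorem 5.1 provides states on $\mathbb C^2\otimes\mathbb C^5$ with $\delta_t\le C(1-t)/K$ under the partial trace. Their Umegaki deficit and the error of every recovery channel are bounded below in terms of $t_0$ alone. In this range, (2) is therefore optimal in $t$ and $K$ simultaneously. Theorem 5.2 shows that the exponent in (3) cannot be lowered, and that the constant there must be $O(t)$ even for $K\le2$.

**Conditional mutual informations.** Corollary 4.6 bounds the ordinary conditional mutual information linearly by each of the three $t$-conditional mutual informations of [2], for $t<1$. For the reverse orientation the constant does not depend on the tripartite state.

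**Methods and their sources.** The use of a complex strip in recovery theory goes back to [7, 12, 13]. We use Yang's boundary identity for $\delta_0$, and our starting identity for $\delta_t$ is the analogue of the two endpoint formulas in [14, Theorems II.1 and II.4]. We then make the weight $t/2$ complex as well, in the spirit of the interpolation proof of Lieb's concavity theorem [8]. Complex interpolation also underlies Roy's description of all additive quantum relative entropies [11]. The step specific to the present problem is to turn the resulting two-variable function into an approximate analytic reflection of the function that computes $\delta_0$.

## 2 Preliminaries

### 2.1 Basic notions and notation

We write $\|\cdot\|$ for the Hilbert–Schmidt norm and $\langle X,Y\rangle=\operatorname{Tr}X^*Y$. We fix a channel $\Phi:\mathcal B(\mathcal H)\to\mathcal B(\mathcal K)$ with Stinespring isometry $J:\mathcal H\to\mathcal K\otimes\mathcal E$, and put $\rho_0:=\Phi(\rho)$ and $\sigma_0:=\Phi(\sigma)$. An operator $X$ on $\mathcal K$ is identified with $X\otimes I_{\mathcal E}$, so that

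$$
\|XJY\|^2=\operatorname{Tr}\bigl[X\,\Phi(YY^*)\,X^*\bigr]. \tag{4}
$$

Positivity of $\Phi$ gives $\sigma_0\le M\rho_0$ and $\rho_0\le M'\sigma_0$.

Formula (1) makes sense for all positive definite matrices. It is additive on direct sums and satisfies

$$
D^t(pR\|qS)=p\,D^t(R\|S)+p\log(p/q)\operatorname{Tr}R,\qquad p,q>0. \tag{5}
$$

It is jointly convex on states [2, Corollary 6.4], and hence, by (5), on pairs of equal trace.

### 2.2 Analytic functions on a strip

Let $\mathbb S:=\{z=x+iy:0\le x\le\frac12\}$. The symbol $\int_{\partial\mathbb S}$ denotes the sum of the $dy$-integrals over the two boundary lines. We have $|\sin\pi z|^2=\sin^2\pi x+\sinh^2\pi y$. On $\mathbb S$, the function $|\sin\pi z|$ is comparable to $\min\{1,|z|\}e^{\pi|y|}$.

We call a function with values in a finite-dimensional Hilbert space *admissible* if it is analytic near $\mathbb S$ and bounded on $\mathbb S$. The products of complex matrix powers below are finite exponential sums with real frequencies. They are entire, and they are bounded when the real parts of their arguments are bounded.

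If $h$ is the real part of a scalar admissible function, the Poisson formula reads

$$
h(a)=\frac{\sin2\pi a}{2}\int_{\partial\mathbb S}\frac{h(z)}{|\sin\pi(z+a)|^2},\qquad 0<a<\tfrac12. \tag{6}
$$

If also $h(0)=0$ and $h\ge0$ on $\partial\mathbb S$, then $h(iy)=O(y^2)$. Dividing by $a$ and letting $a\downarrow0$ gives, as in [14, Lemma III.1],

$$
\partial_xh(0)=\pi\int_{\partial\mathbb S}\frac{h(z)}{|\sin\pi z|^2}. \tag{7}
$$

If $f$ is admissible and decays exponentially as $|y|\to\infty$, then

$$
\int_{\mathbb R}\|f(x+iy)\|^2dy\le\int_{\partial\mathbb S}\|f\|^2,\qquad
\|f(z)\|^2\le\frac{2}{\pi\operatorname{dist}(z,\partial\mathbb S)}\int_{\partial\mathbb S}\|f\|^2 \tag{8}
$$

throughout $\mathbb S$. Indeed, $\|f\|^2$ is subharmonic, so its vertical integrals are convex in $x$. The second bound follows from the first and the sub-mean inequality on a disc.

The next lemma is a form of the classical additive jump problem.

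**Lemma 2.1 (Approximate reflection).** *Let $f,\tilde f$ be admissible with $\tilde f(0)=f(0)$, and put $j(z):=\tilde f(z)-f(\bar z)$ for $z\in\partial\mathbb S$. Then*

$$
\int_{\partial\mathbb S}\frac{\|f(z)-f(0)\|^2}{|\sin\pi z|^2}\le\int_{\partial\mathbb S}\frac{\|j(z)\|^2}{|\sin\pi z|^2}. \tag{9}
$$

*If moreover $\tilde f(\frac12)=f(\frac12)$, then*

$$
\|f(\tfrac12)-f(0)\|\le\int_{\partial\mathbb S}\frac{\|j(z)\|}{|\sinh2\pi y|}. \tag{10}
$$

*Proof.* We may assume $f(0)=0$. The function $\langle f(\bar z),\tilde f(z)\rangle/\sin^2\pi z$ is analytic near $\mathbb S$ and decays exponentially, so its integrals over the two boundary lines agree. Now $|\sin\pi z|^2$ equals $-\sin^2\pi z$ on the left line and $\sin^2\pi z$ on the right line. Hence $f(\bar z)$ and $\tilde f(z)$ are orthogonal for the weight $|\sin\pi z|^{-2}$ on $\partial\mathbb S$. This proves (9).

The residue theorem for $f(z)/\sin2\pi z$, with half residues at $0$ and $\frac12$, gives

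$$
\mathrm{p.v.}\int_{\partial\mathbb S}\frac{f(z)}{i\sinh2\pi y}=\frac{f(\frac12)-f(0)}2 .
$$

The same formula holds for $\tilde f$, and replacing $f(z)$ by $f(\bar z)$ changes the sign of the integral. Therefore $f(\frac12)-f(0)=\int_{\partial\mathbb S}j(z)/(i\sinh2\pi y)$, which proves (10). ∎

### 2.3 The Umegaki deficit

We define

$$
k(z):=\rho_0^{-z}J\rho^z,\qquad \Theta(z):=\sigma_0^{z}\,k(z)\,\sigma^{1/2-z}.
$$

Part (i) of the following lemma is [14, Theorem II.1 and Eq. (II.6)] in Stinespring form, with the two states exchanged. We include the short proof.

**Lemma 2.2 (Boundary form of the Umegaki deficit).** *Put $\Delta:=\|\Theta(\frac12)-\Theta(0)\|$.*

*(i) We have*

$$
\delta_0(\sigma,\rho)=\frac\pi2\int_{\partial\mathbb S}\frac{\|\Theta(z)-\Theta(0)\|^2}{|\sin\pi z|^2},\qquad \|\sigma-\mathcal P_{\rho,\Phi}(\sigma_0)\|_1\le2\Delta .
$$

*(ii) We have $\delta_0(\rho,\sigma)\le M'\delta_0(\sigma,\rho)$ and $\|\rho-\mathcal P_{\sigma,\Phi}(\rho_0)\|_1\le2\sqrt{M'}\,\Delta$.*

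*Proof.* (i) By (4), $\|\Theta\|=1$ on $\partial\mathbb S$. Hence $h:=1-\operatorname{Re}\langle\Theta(0),\Theta\rangle$ equals $\frac12\|\Theta-\Theta(0)\|^2$ there. Differentiating

$$
\langle\Theta(0),\Theta(z)\rangle=\operatorname{Tr}\bigl[\Phi^*(\sigma_0^z\rho_0^{-z})\rho^z\sigma^{1-z}\bigr]
$$

gives $\partial_xh(0)=\delta_0(\sigma,\rho)$, so (7) yields the identity. For the inequality, note that $\Theta(0)^*\Theta(0)=\sigma$ and $\Theta(\frac12)^*\Theta(\frac12)=\mathcal P_{\rho,\Phi}(\sigma_0)$, and use $\|X^*X-Y^*Y\|_1\le(\|X\|+\|Y\|)\|X-Y\|$.

(ii) Put $Y(z):=k(z)-\sigma_0^{-z}J\sigma^z$. Then $\|\Theta(z)-\Theta(0)\|$ equals $\|Y(z)\sigma^{1/2}\|$ on the left line and $\|\sigma_0^{1/2}Y(z)\|$ on the right line. Exchanging the states replaces $Y$ by $-Y$ and the weights by $\rho^{1/2}$ and $\rho_0^{1/2}$. This multiplies both norms by at most $\sqrt{M'}$. Now apply (i) to the exchanged pair. ∎

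## 3 The geodesic deficit in two complex variables

In this section and in Section 4.1 we fix $0<t<1$ and abbreviate

$$
b:=1-t,\qquad s:=\sin\pi t,\qquad \delta_t:=\delta_t(\rho,\sigma),
$$

$$
G:=\rho^{-t/2}\sigma\rho^{-t/2},\qquad G_0:=\rho_0^{-t/2}\sigma_0\rho_0^{-t/2}.
$$

Note that $G\le M\rho^b$ and $G_0\le M\rho_0^b$.

### 3.1 What the deficit controls

For $\zeta,w\in\mathbb C$, we define

$$
E(\zeta,w):=G_0^{-w}k(\zeta)G^w-k(\zeta+bw),\qquad H(\zeta,w):=\rho_0^{\zeta+bw}E(\zeta,w)\rho^{1/2-\zeta-bw}.
$$

**Proposition 3.1 (Two-variable estimates).** *For every $x\in[0,\frac12]$,*

$$
\int_{\mathbb R}\frac{\|H(t/2,x+i\tau)\|^2}{|\sin\pi(x+i\tau)|^2}\,d\tau\le\delta_t. \tag{11}
$$

*Moreover, there is a function $g\ge0$ with $\int_{\mathbb R}g(\tau)\sinh^{-2}(\pi\tau)\,d\tau\le\delta_t$ such that, for all $x\in[0,\frac12]$ and $\tau\in\mathbb R$,*

$$
\int_{\mathbb R}\frac{\|H(x+iy,-i\tau)\|^2}{|\sin\pi(x+iy+t/2)|^2}\,dy\le\frac{4g(\tau)}s. \tag{12}
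$$

*For $x\in\{t/2,b/2\}$, the integrand in (12) is at most $16g(\tau)/s^2$.*

*Proof.* We have $H=\Omega-J\rho^{1/2}$, where

$$
\Omega(\zeta,w):=XJY,\qquad X=\rho_0^{\zeta+bw}G_0^{-w}\rho_0^{-\zeta},\qquad Y=\rho^\zeta G^w\rho^{1/2-\zeta-bw}.
$$

By (4), $\|\Omega(\zeta,w)\|=1$ in each of the following three cases.

- If $\operatorname{Re}\zeta=\operatorname{Re}w=0$, then $X$ is unitary and $\|Y\|=1$.
- If $\operatorname{Re}\zeta=\frac12$ and $\operatorname{Re}w=0$, then $YY^*=\rho$ and $X\rho_0X^*=\rho_0$.
- If $\zeta=t/2$ and $\operatorname{Re}w=\frac12$, then $YY^*=\sigma$ and $X\sigma_0X^*=\rho_0$.

The first two cases and the three-lines theorem give $\|\Omega(t/2,i\tau)\|\le1$. Put $h(\zeta,w):=1-\operatorname{Re}\langle J\rho^{1/2},\Omega(\zeta,w)\rangle$. Then $h\ge\frac12\|H\|^2$ whenever $\|\Omega\|\le1$, with equality when $\|\Omega\|=1$.

We have $\langle J\rho^{1/2},\Omega\rangle=\operatorname{Tr}[\Phi^*(X)Y\rho^{1/2}]$. At $w=0$ this equals one, and its $w$-derivative is

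$$
\operatorname{Tr}\rho_0(b\log\rho_0-\log G_0)-\operatorname{Tr}\rho(b\log\rho-\log G)=-\delta_t.
$$

Applying (7) in the variable $w$ gives

$$
\delta_t=\pi\int_{\partial\mathbb S}\frac{h(t/2,w)}{|\sin\pi w|^2}\ \ge\ \frac\pi2\int_{\partial\mathbb S}\frac{\|H(t/2,w)\|^2}{|\sin\pi w|^2}. \tag{13}
$$

Since $H(t/2,0)=0$, we may apply (8) to $H(t/2,w)/\sin\pi w$. This proves (11).

Set $g(\tau):=h(t/2,-i\tau)$. Its integral bound follows from the identity in (13), whose integrand is nonnegative. The Poisson formula (6) in the variable $\zeta$ gives

$$
g(\tau)=\frac s4\int_{\partial\mathbb S}\frac{\|H(\zeta,-i\tau)\|^2}{|\sin\pi(\zeta+t/2)|^2}.
$$

The function $\sin\pi(\zeta+t/2)$ has no zero in $\mathbb S$, so (8) applies to the quotient and yields (12). The lines $x=t/2$ and $x=b/2$ lie at distance $\frac12\min\{t,b\}\ge s/(2\pi)$ from $\partial\mathbb S$. The second part of (8) then gives the pointwise bound. ∎

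### 3.2 A family of approximate reflections

The function $H$ involves powers of $G$, whereas $\Theta$ involves powers of $\sigma$. The two are linked by the entire function

$$
\Psi(z,w):=\sigma_0^{-z}\rho_0^{t/2}\,G_0^{w}\,k\bigl(\tfrac t2-z+bw\bigr)\,G^{1-w}\rho^{t/2}\sigma^{z-1/2}.
$$

**Lemma 3.2 (Reflection error).** *For $z=x+iy\in\partial\mathbb S$ we have $\Psi(z,2x)=\Theta(\bar z)$. For every $w\in\mathbb C$,*

$$
\|\Psi(z,w)-\Theta(\bar z)\|\le\sqrt M\,\bigl\|H\bigl(\tfrac t2-z+bw,\ 2x-w\bigr)\bigr\|. \tag{14}
$$

*Proof.* Direct substitution gives $\Psi(z,0)=\Theta(-z)$ and $\Psi(z,1)=\Theta(1-z)$, which is the first claim. Let $E$ and $H$ be evaluated at the point displayed in (14). Then

$$
\Psi(z,w)-\Psi(z,2x)=\sigma_0^{-z}\rho_0^{t/2}G_0^{2x}\,E\,G^{1-2x}\rho^{t/2}\sigma^{z-1/2}.
$$

The operators $G^{1/2}\rho^{t/2}\sigma^{-1/2}$ and $\sigma_0^{-1/2}\rho_0^{t/2}G_0^{1/2}$ are unitary. For $x=0$, the norm of the difference is therefore

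$$
\|\rho_0^{t/2}EG^{1/2}\|\le\sqrt M\,\|\rho_0^{t/2}E\rho^{b/2}\|=\sqrt M\,\|H\|.
$$

For $x=\frac12$, it is $\|G_0^{1/2}E\rho^{t/2}\|\le\sqrt M\,\|\rho_0^{b/2}E\rho^{t/2}\|=\sqrt M\,\|H\|$. ∎

We record the consequences needed below. For $w=2x+i\tau$, the first argument $\zeta$ of $H$ in (14) has real part $t/2$ or $b/2$ and imaginary part $b\tau-y$. The corresponding weight $W(z,\tau):=|\sin\pi(\zeta+t/2)|$ is

$$
W(z,\tau)=\begin{cases}\bigl(s^2+\sinh^2\pi(y-b\tau)\bigr)^{1/2},&x=0,\\ \cosh\pi(y-b\tau),&x=\frac12.\end{cases}
$$

On both lines,

$$
W(z,\tau)\le e^{\pi|y-b\tau|},\qquad W(z,\tau)\le C\,(|z|+s+|\tau|)\,e^{\pi|y|+\pi|\tau|}. \tag{15}
$$

For $\tau\ne0$, we define $u(z,\tau)$ by

$$
\|\Psi(z,2x+i\tau)-\Theta(\bar z)\|=u(z,\tau)\,W(z,\tau)\,|\sinh\pi\tau|, \tag{16}
$$

and we put $U(z):=\|u(z,\cdot)\|_{L^2(\mathbb R)}$ and $v(\tau):=\sup_{z\in\partial\mathbb S}u(z,\tau)$. Proposition 3.1 and Lemma 3.2 give

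$$
\int_{\partial\mathbb S}U^2\le C\Lambda,\qquad \int_{\mathbb R}v^2\le\frac{C\Lambda}s,\qquad\text{where }\Lambda:=\frac{M\delta_t}s. \tag{17}
$$

We also use the admissible Gaussian averages

$$
\Psi_r(z):=\frac1{\sqrt\pi}\int_{\mathbb R}e^{(a+i\tau-ir)^2}\,\Psi(z,a+i\tau)\,d\tau,\qquad r\in\mathbb R.
$$

By Cauchy's theorem they do not depend on $a\in\mathbb R$, and the kernel has integral one. Choosing $a=2x$ gives, on $\partial\mathbb S$,

$$
\|\Psi_r(z)-\Theta(\bar z)\|\le C\int_{\mathbb R}e^{-(\tau-r)^2+\pi|y-b\tau|+\pi|\tau|}\,u(z,\tau)\,d\tau. \tag{18}
$$

## 4 Quantitative rigidity and recovery

### 4.1 Two choices of reflection

We apply Lemma 2.1 to $f=\Theta$. For $\tilde f$ we take averages of values of $\Psi$, with coefficients that are analytic in $z$ and have total mass one.

**Proposition 4.1 (Estimates for all interior parameters).** *For $0<t<1$,*

$$
\delta_0(\sigma,\rho)\le C\Lambda,\qquad \Delta^2\le C\Lambda\log(2/s).
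$$

*Proof.* **Step 1.** Put $q:=z(\frac12-z)$, so that $\operatorname{Re}q\ge y^2$ on $\mathbb S$. Define

$$
\tilde f(z):=\frac{s\,e^{-q}}{q+s}\,\Psi(z,2z)+\int_0^1\frac{q\,e^{-q}}{(q+s+r)^2}\,\Psi(z,2z+ir)\,dr+\Bigl(1-\frac{(1+s)e^{-q}}{q+1+s}\Bigr)\Psi_0(z).
$$

This function is admissible, and its coefficients have total mass one. At $z=0$ and $z=\frac12$ we have $q=0$, so only the first term remains. By Lemma 3.2, $\tilde f=\Theta$ at both points.

**Step 2.** On $\partial\mathbb S$, subtract $\Theta(\bar z)$ from each value of $\Psi$ and from $\Psi_0$. This splits $j(z)=\tilde f(z)-\Theta(\bar z)$ into three terms, whose norms we call $j_1,j_2,j_3$. On the boundary $q=y^2\pm iy/2$, so

$$
|e^{-q}|=e^{-y^2},\qquad |q|\le|y|(1+|y|),\qquad |q+a|\ge\tfrac13(|y|+a)\quad(a\ge0).
$$

For $j_1$ and $j_2$ we use (16) with $\tau=2y$ and $\tau=2y+r$, the second bound in (15), and $|\sinh\pi\tau|\le\pi|\tau|e^{\pi|\tau|}$. Absorbing the exponential factors into the Gaussian gives

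$$
j_1\le Ce^{-y^2/2}|y|\,\frac{|z|+s}{|y|+s}\,s\,v(2y),\qquad
j_2\le Ce^{-y^2/2}|y|\int_0^1\frac{|z|+s+r}{|y|+s+r}\,u(z,2y+r)\,dr.
$$

In the second estimate, $|2y+r|\le2(|y|+s+r)$ has cancelled one power of the denominator. The coefficient of $\Psi_0$ has modulus at most $C\min\{1,|y|\}$. Hence (18) and the Cauchy–Schwarz inequality give $j_3\le C|\sinh\pi y|\,U(z)$.

On the left line $|z|=|y|$, so

$$
\|j(z)\|\le C|\sinh\pi y|\,\bigl(s\,v(2y)+U(z)\bigr). \tag{19}
$$

On the right line we use $\int_0^1(|y|+s+r)^{-2}dr\le(|y|+s)^{-1}$ and obtain

$$
\|j(z)\|\le C|\sinh\pi y|\Bigl(\frac{s\,v(2y)}{|y|+s}+\frac{U(z)}{\sqrt{|y|+s}}+U(z)\Bigr). \tag{20}
$$

**Step 3.** Since $|\tanh\pi y|\le\min\{1,\pi|y|\}$, both (19) and (20) imply

$$
\|j(z)\|\le C|\sin\pi z|\,\bigl(s\,v(2y)+U(z)\bigr).
$$

By (9), (17) and Lemma 2.2(i), we get $\delta_0(\sigma,\rho)\le C\Lambda$.

For the second claim, insert (19) and (20) into (10), and use $|\sinh\pi y|/|\sinh2\pi y|=1/(2\cosh\pi y)$. We have

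$$
\int_{\mathbb R}\frac{s^2\,dy}{(|y|+s)^2}=2s,\qquad \int_{\mathbb R}\frac{dy}{(|y|+s)\cosh^2\pi y}\le C\log(2/s).
$$

The Cauchy–Schwarz inequality and (17) now give $\Delta\le C\sqrt{\Lambda\log(2/s)}$. ∎

These bounds deteriorate as $t\downarrow0$. For $\Delta$ this is unavoidable, by Theorem 5.2. For the Umegaki deficit, a second choice of $\tilde f$ removes the loss.

**Proposition 4.2 (Uniformity at the Umegaki endpoint).** *For $0<t\le\frac14$, we have $\delta_0(\sigma,\rho)\le CM\delta_t$.*

*Proof.* **Step 1.** For $r>0$, put

$$
\Sigma_{\pm r}(z):=\bigl(1+e^{\pi r\pm i\pi z}\bigr)^{-2}.
$$

On $\mathbb S$, the exponential has nonnegative real part and modulus $e^{\pi(r\mp y)}$. Therefore

$$
|\Sigma_{\pm r}|\le\min\{1,e^{-2\pi(r\mp y)}\},\qquad |1-\Sigma_{\pm r}|\le2\min\{1,e^{\pi(r\mp y)}\}. \tag{21}
$$

Let $\lambda:=2\pi t\le\pi/2$, and define

$$
m(z):=\int_{\mathbb R}\lambda e^{-\lambda|r|}\Sigma_r(z)\,dr,\qquad \chi(z):=1-(1-e^{z^2})\,m(z),
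$$

$$
\tilde f(z):=\chi(z)\,\Psi(z,z/b)+(1-e^{z^2})\int_{\mathbb R}\lambda e^{-\lambda|r|}\,\Sigma_r(z)\,\Psi_r(z)\,dr.
$$

The function $\tilde f$ is admissible, its coefficients have total mass one, and $\tilde f(0)=\Theta(0)$. As before, let $j_1$ and $j_2$ be the norms of the two contributions to $j(z)=\tilde f(z)-\Theta(\bar z)$.

**Step 2.** We have $1-m=\int_0^\infty\lambda e^{-\lambda r}(1-\Sigma_r-\Sigma_{-r})\,dr$. By (21),

$$
|1-m|\le e^{-2\pi|y|}+2\int_0^\infty\lambda e^{-\lambda r}\min\{1,e^{\pi(r-|y|)}\}\,dr\le5e^{-\lambda|y|}.
$$

It follows that $|\chi|\le Ce^{-2\pi t|y|}$. Since $1/b\le1+2t$, we get $|\chi(z)\sin(\pi z/b)|\le C|\sin\pi z|$.

Put $w':=2x-z/b$. This point has real part $0$ or $1-\frac1{2b}$, so it lies in $\mathbb S$, and $|\sin\pi w'|=|\sin(\pi z/b)|$. Lemma 3.2 with $w=z/b$ gives

$$
\frac{j_1}{|\sin\pi z|}\le C\sqrt M\,\frac{\|H(t/2,w')\|}{|\sin\pi w'|}.
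$$

By (11), $\int_{\partial\mathbb S}j_1^2/|\sin\pi z|^2\le CM\delta_t$.

**Step 3.** The first bound in (21) implies $|\Sigma_r(z)|\,e^{\pi|r|+\pi|y-r|}\le e^{\pi|y|}$ for every $r\ne0$. We also have

$$
|y-b\tau|+|\tau|\le|y-r|+|r|+t|r|+2|\tau-r|.
$$

Combining these with (18) and $|1-e^{z^2}|\le C\min\{1,|z|\}$ yields

$$
j_2\le C|\sin\pi z|\int_{\mathbb R}\Bigl(\int_{\mathbb R}t\,e^{-\pi t|r|}\,e^{-(\tau-r)^2+2\pi|\tau-r|}\,dr\Bigr)u(z,\tau)\,d\tau.
$$

By Young's inequality, the inner convolution has $L^2$ norm at most $C\sqrt t$. Hence $j_2\le C\sqrt t\,|\sin\pi z|\,U(z)$. Since $s\ge2t$, (17) gives

$$
\int_{\partial\mathbb S}\frac{j_2^2}{|\sin\pi z|^2}\le Ct\Lambda\le CM\delta_t.
$$

The claim follows from (9) and Lemma 2.2(i). ∎

### 4.2 The stability theorems

**Theorem 4.3 (Comparison of deficits).** *For all invertible states $\rho,\sigma$, every channel $\Phi$, and every $0\le t<1$,*

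$$
\delta_t(\rho,\sigma)\ \ge\ c\,\frac{1-t}M\,\delta_0(\sigma,\rho)\ \ge\ c\,\frac{1-t}K\,\delta_0(\rho,\sigma).
$$

*Proof.* The second inequality is Lemma 2.2(ii). At $t=0$, the first inequality is that same statement with the states exchanged. For $0<t\le\frac14$ it is Proposition 4.2. For $t\ge\frac14$ it follows from Proposition 4.1, because $\sin\pi t\ge c(1-t)$ in that range. ∎

**Theorem 4.4 (Quadratic Petz remainder).** *For all invertible states $\rho,\sigma$, every channel $\Phi$, and every $0<t<1$, with $\ell_t:=\sin\pi t/\log(2/\sin\pi t)$,*

$$
\delta_t(\rho,\sigma)\ge\frac{c\,\ell_t}M\,\bigl\|\sigma-\mathcal P_{\rho,\Phi}(\Phi(\sigma))\bigr\|_1^2,\qquad
\delta_t(\rho,\sigma)\ge\frac{c\,\ell_t}K\,\bigl\|\rho-\mathcal P_{\sigma,\Phi}(\Phi(\rho))\bigr\|_1^2.
$$

*Proof.* Insert the bound on $\Delta$ from Proposition 4.1 into the two parts of Lemma 2.2. ∎

Theorem 4.3 can be combined with known Umegaki remainders. Let $\mathcal R_{\sigma,\Phi}$ be the average of rotated Petz maps from [7]. This channel depends only on $\sigma$ and $\Phi$, and it recovers $\sigma$ exactly. The fidelity bound of [7] and the Fuchs–van de Graaf inequality give

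$$
\|\rho-\mathcal R_{\sigma,\Phi}(\rho_0)\|_1^2\le4\,\delta_0(\rho,\sigma).
$$

For the ordinary Petz map, [14, Theorem IV.5 with Eqs. (II.6) and (IV.11)] gives

$$
\|\rho-\mathcal P_{\sigma,\Phi}(\rho_0)\|_1^2\le64\bigl(1+\|\log\sigma\|_\infty+\|\log\sigma_0\|_\infty\bigr)\,\delta_0(\rho,\sigma).
$$

**Corollary 4.5 (Recovery on the whole range $0\le t<1$).** *For invertible states and $0\le t<1$,*

$$
\delta_t(\rho,\sigma)\ge c\,\frac{1-t}K\,\|\rho-\mathcal R_{\sigma,\Phi}(\Phi(\rho))\|_1^2. \tag{22}
$$

*If $\rho,\sigma\ge\varepsilon I$ and $\Phi(\sigma)\ge\eta I$, then also*

$$
\delta_t(\rho,\sigma)\ge\frac{c\,(1-t)\,\varepsilon^2}{1+\log\frac1{\varepsilon\eta}}\,\|\rho-\mathcal P_{\sigma,\Phi}(\Phi(\rho))\|_1^2. \tag{23}
$$

*Proof.* Combine the two quoted bounds with Theorem 4.3. For (23), use $K\le\varepsilon^{-2}$. ∎

Inequality (23) holds under the hypotheses of [2, Corollary 6.12]. It replaces the unknown exponent $4N$ by $2$, and its constant does not depend on the channel.

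### 4.3 Tripartite consequences

Let $\rho_{ABC}$ and $\tau_C$ be invertible states and let $\Phi=\operatorname{Tr}_A$. The one-sided, two-sided and reverse $t$-conditional mutual informations of [2] are

$$
I_t^{\rm os}=\delta_t(\rho_{ABC},\rho_{AB}\otimes\tau_C),\qquad
I_t^{\rm ts}=\delta_t(\rho_{ABC},\rho_{AB}\otimes\rho_C),\qquad
I_t^{\rm rev}=\delta_t(\rho_{AB}\otimes\tau_C,\rho_{ABC}).
$$

Let $\kappa^{\rm os}$ and $\kappa^{\rm ts}$ be the values of $K$ for the first two pairs, and put $\kappa^{\rm rev}:=d_C\|\tau_C^{-1}\|_\infty$.

**Corollary 4.6 (Quantitative collapse of geodesic Markov chains).** *For $\bullet\in\{{\rm os},{\rm ts},{\rm rev}\}$,*

$$
I_t^\bullet\ge c\,\frac{1-t}{\kappa^\bullet}\,I(A;C|B)\qquad(0\le t<1),
$$

$$
I_t^\bullet\ge\frac{c\,\ell_t}{\kappa^\bullet}\,\bigl\|\rho_{ABC}-\rho_{AB}^{1/2}\rho_B^{-1/2}\rho_{BC}\,\rho_B^{-1/2}\rho_{AB}^{1/2}\bigr\|_1^2\qquad(0<t<1).
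$$

*Proof.* For every invertible state $\omega_C$, we have $\delta_0(\rho_{ABC},\rho_{AB}\otimes\omega_C)=I(A;C|B)$, and the Petz map of $\rho_{AB}\otimes\omega_C$ is the one displayed. The two forward cases are thus the inequalities involving $K$ in Theorems 4.3 and 4.4.

For the reverse case we use the inequalities involving $M$. Averaging $\rho_{ABC}$ over the $d_C^2$ Weyl unitaries on $C$ shows that $\rho_{ABC}\le d_C\,\rho_{AB}\otimes I_C$. Hence $M\le\kappa^{\rm rev}$. ∎

For maximally mixed $\tau_C$ we have $\kappa^{\rm rev}=d_C^2$. The two-sided case supplies the reconstruction estimate requested in Problem 4 of [2, Section 12.1].

## 5 Optimality of the estimates

### 5.1 The factor $(1-t)/K$

Some dependence on the states is to be expected. The singular states in [2, Section 10.3] have vanishing forward $t$-conditional mutual informations for $t>0$ without being Markov chains. The next theorem identifies the exact rate.

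We start from a three-dimensional pair whose BS entropy is preserved, obtained by varying one weight of a reverse test in the sense of [9]. We then attach a vector that carries almost all the mass of $\rho$. It is placed so that $\sigma$ couples it to the varied weight, while $\rho^{-t/2}\sigma\rho^{-t/2}$ does not.

**Theorem 5.1 (Small geodesic deficit without recovery).** *For every $t_0\in(0,1)$ there are $\gamma>0$ and $N_0$ with the following property. Let $\Phi$ be the partial trace over the first factor of $\mathbb C^2\otimes\mathbb C^5$. For all $t\in[t_0,1)$ and $N\ge N_0$, there are invertible states $\rho,\sigma$ with*

$$
K\le CN,\qquad \delta_t(\rho,\sigma)\le C\,\frac{1-t}N,\qquad \delta_0(\rho,\sigma)\ge\gamma,
$$

*such that every channel $\mathcal R$ satisfies*

$$
\|\rho-\mathcal R(\Phi(\rho))\|_1+\|\sigma-\mathcal R(\Phi(\sigma))\|_1\ge\gamma.
$$

*Proof.* **Step 1: the states.** Write $[\xi]:=\xi\xi^*$, and let $e_1,\dots,e_5$ be the standard basis of $\mathbb C^5$. Put

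$$
p:=e_1+e_2,\qquad f_\pm:=\frac{e_3\pm e_4}{\sqrt2},\qquad Z:=\tfrac32[e_3]+\tfrac12[e_4],\qquad Q_a:=a[e_1]+[p].
$$

Powers of $Z$ and $Q_a$ are taken on their supports. For $1\le a\le3$ and $N\ge1$, define

$$
R_a:=Q_a+Z+N[e_5],\qquad S_a:=Q_a+[p+Z^{t/2}f_+]+[Z^{t/2}f_-+e_5]+[e_5].
$$

The five vectors occurring in $S_a$ form a basis. By compactness, $cI\le S_a\le CI$ uniformly in $a\in[1,3]$ and $t\in[0,1]$. Also $cI\le R_a\le CNI$.

Let $\rho$ and $\sigma$ be the normalizations of $R_1\oplus R_3$ and $S_1\oplus S_3$. Then $K\le CN$. The partial trace maps the two direct sums to $2R_2$ and $2S_2$, so (5) gives

$$
\delta_t(\rho,\sigma)=\frac{\varphi(1)+\varphi(3)-2\varphi(2)}{2N+12},\qquad \varphi(a):=D^t(R_a\|S_a). \tag{24}
$$

**Step 2: the geodesic deficit.** We compute

$$
R_a^{-t/2}S_aR_a^{-t/2}=\Bigl(Q_a^{1-t}+[Q_a^{-t/2}p+f_+]\Bigr)+\Bigl([f_-+N^{-t/2}e_5]+N^{-t}[e_5]\Bigr).
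$$

The first bracket acts on $\mathcal T:=\operatorname{span}\{e_1,e_2,f_+\}$ and the second on $\mathcal T^\perp$. Neither the second bracket nor the compression of $R_a$ to $\mathcal T^\perp$ depends on $a$.

The compression of $R_a$ to $\mathcal T$ is $R_a':=Q_a+[f_+]$. The first bracket equals $(R_a')^{-t/2}S_a'(R_a')^{-t/2}$, where $S_a':=Q_a+[p+f_+]$. Finally, $\operatorname{Tr}R_a\log R_a-\operatorname{Tr}R_a'\log R_a'$ is independent of $a$. By (1),

$$
\varphi(a)=D^t(R_a'\|S_a')+(\text{a term independent of }a).
$$

The matrices $R_a'$ and $S_a'$ involve neither $t$ nor $N$. The numerator in (24) is therefore a smooth function of $t\in[0,1]$ that does not depend on $N$.

We claim that it vanishes at $t=1$. Let $V:\mathbb C^3\to\mathcal T$ have columns $e_1,p,f_+$. Then

$$
R_a'=V\begin{pmatrix}a&0&0\\0&1&0\\0&0&1\end{pmatrix}V^*,\qquad S_a'=V\begin{pmatrix}a&0&0\\0&2&1\\0&1&1\end{pmatrix}V^*.
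$$

Thus $R_a'(S_a')^{-1}$ is independent of $a$, and $D^1(R_a'\|S_a')=\operatorname{Tr}R_a'\log\bigl(R_a'(S_a')^{-1}\bigr)$ is affine in $a$. This proves the claim, and hence $\delta_t\le C(1-t)/N$.

**Step 3: failure of recovery.** The state $\sigma$ does not depend on $N$ and is continuous in $t\in[0,1]$. The state $\rho$ does not depend on $t$ and tends to $\rho_\infty:=\frac12([e_5]\oplus[e_5])$ as $N\to\infty$. The Umegaki deficit is jointly continuous when its second argument is invertible, and

$$
\delta_0(\rho_\infty,\sigma)=\frac{\psi(1)+\psi(3)}2-\psi(2),\qquad \psi(a):=-\langle e_5,(\log S_a)e_5\rangle.
$$

The resolvent formula for the logarithm gives

$$
\psi''(a)=2\int_0^\infty\bigl|\langle e_5,(S_a+r)^{-1}e_1\rangle\bigr|^2\,\langle e_1,(S_a+r)^{-1}e_1\rangle\,dr.
$$

For $t>0$ the first factor is not identically zero, because one coefficient of the expansion of $\langle e_5,(S_a+r)^{-1}e_1\rangle$ at $r=\infty$ is

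$$
\langle e_5,S_a^2e_1\rangle=\langle f_-,Z^tf_+\rangle=\tfrac12\bigl((\tfrac32)^t-(\tfrac12)^t\bigr)>0.
$$

Hence $\psi$ is strictly convex, and $\delta_0(\rho_\infty,\sigma)>0$ for every $t\in[t_0,1]$.

Suppose that no suitable $\gamma$ and $N_0$ exist. Then, along some sequence with $N\to\infty$ and $t$ converging in $[t_0,1]$, either $\delta_0$ or the error of some recovery channel tends to zero. In the second case, compactness of the set of channels gives a channel recovering both limit states exactly. In either case the limit pair satisfies $\delta_0(\rho_\infty,\sigma)=0$, a contradiction. ∎

Together, Theorems 4.3 and 5.1 determine the best constant. Let $c_*(t,\kappa)$ be the infimum of $\delta_t/\delta_0$ over all dimensions, channels and invertible pairs with $K\le\kappa$ and $\delta_0>0$. For $t_0\le t<1$, and $\kappa$ large in terms of $t_0$,

$$
\boxed{\ c\,\frac{1-t}\kappa\ \le\ c_*(t,\kappa)\ \le\ \frac C\gamma\,\frac{1-t}\kappa.\ }
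$$

The recovery error in the examples stays of order one. Therefore the prefactor in (22) cannot be improved by choosing another recovery channel or a larger exponent. In particular, there is no state-independent recovery estimate for any $0<t<1$.

### 5.2 The exponent and the Umegaki endpoint

**Theorem 5.2 (The Petz constant is $O(t)$).** *For every $0<t<1$ there are a channel $\Phi$, an invertible state $\rho$, and invertible states $\sigma_\theta\to\rho$ such that, for all sufficiently small $\theta>0$,*

$$
K\le2,\qquad \|\rho-\mathcal P_{\sigma_\theta,\Phi}(\Phi(\rho))\|_1\ge\theta/4,\qquad \delta_t(\rho,\sigma_\theta)\le C\,t\,\theta^2.
$$

*Proof.* **Step 1: the states.** Put $L:=\lfloor1/t\rfloor$ and $a_i:=4^{-i}$. On $\mathbb C^L$, define

$$
\xi:=L^{-1/2}(1,\dots,1)^{\mathsf T},\qquad S:=\operatorname{diag}(a_1,\dots,a_L),\qquad T:=S^{1/2}\bigl(\xi\xi^*+L^{-1}I\bigr)S^{1/2}.
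$$

On $\mathbb C\oplus\mathbb C^L$, let $X:=\begin{pmatrix}0&\xi^*\\ \xi&0\end{pmatrix}$. With $\nu:=1+\operatorname{Tr}(S+T)\in[1,2]$, define states on $\mathbb C\oplus\mathbb C^L\oplus\mathbb C^L$ by

$$
\rho:=\nu^{-1}(1\oplus S\oplus T),\qquad \sigma_\theta:=\rho+\theta\nu^{-1}(X\oplus0).
$$

Then $K\to1$ as $\theta\to0$. Let $\Phi$ have the Kraus operators $(\alpha,\beta,\beta')\mapsto(\alpha,\beta)$ and $(\alpha,\beta,\beta')\mapsto(0,\beta')$. It maps $1\oplus S\oplus T$ to $1\oplus(S+T)$, and $X\oplus0$ to $X$.

**Step 2: the Petz error.** The map $\mathcal P_{\sigma_\theta,\Phi}$ recovers $\sigma_\theta$ and converges to $\mathcal P_{\rho,\Phi}$. Hence

$$
\lim_{\theta\downarrow0}\frac{\|\rho-\mathcal P_{\sigma_\theta,\Phi}(\Phi(\rho))\|_1}\theta=\frac{\|X\oplus0-\mathcal P_{\rho,\Phi}(X)\|_1}\nu=\frac2\nu\,\bigl\|\xi-S^{1/2}(S+T)^{-1/2}\xi\bigr\|.
$$

By the Cauchy–Schwarz inequality,

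$$
|\langle\xi,S^{1/2}(S+T)^{-1/2}\xi\rangle|^2\le\langle\xi,S^{1/2}(S+T)^{-1}S^{1/2}\xi\rangle=\frac1{2+L^{-1}}<\frac12.
$$

The limit is therefore at least $1-2^{-1/2}>\frac14$.

**Step 3: the deficit.** Let $F>0$ act on $\mathbb C^L$ and put $R:=1\oplus F$. We expand the logarithm in (1) around $R^b$, where $b=1-t$. With $Y:=R^{-t/2}XR^{-t/2}$, the first-order term is $-\theta\operatorname{Tr}X=0$, and the second-order coefficient is

$$
\int_0^\infty\operatorname{Tr}\bigl[R\,(R^b+r)^{-1}Y(R^b+r)^{-1}Y(R^b+r)^{-1}\bigr]dr.
$$

Diagonalizing $F$ gives

$$
D^t(R\|R+\theta X)=\theta^2\langle\xi,\mu(F)\xi\rangle+O(\theta^3),\qquad \mu(a):=a^{-t}\phi_1(a^b)+\phi_2(a^b), \tag{25}
$$

where

$$
\phi_1(y):=\int_0^\infty\frac{dr}{(1+r)^2(y+r)},\qquad \phi_2(y):=\int_0^\infty\frac{y\,dr}{(1+r)(y+r)^2}.
$$

For $0<y\le1$, we have $\phi_1(y)\le1+\log(2/y)$, $|y\phi_1'(y)|\le1$ and $|y\phi_2'(y)|\le2$. On $[4^{-L},1]$ we have $a^{-t}\le4$. Together these give $|a\mu'(a)|\le C$ on that interval. The divided differences of $\mu$ therefore satisfy

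$$
\sqrt{a_ia_j}\;\bigl|\mu^{[1]}(a_i,a_j)\bigr|\le C\,(1+|i-j|)\,2^{-|i-j|}.
$$

Put $\omega(\lambda):=\langle\xi,\mu(S+\lambda T)\xi\rangle$. By (25) and joint convexity of $D^t$, this function is convex on $[0,1]$. The entries of $T$ are $T_{ij}=\sqrt{a_ia_j}\,(1+\delta_{ij})/L$. The Daleckii–Krein formula then gives

$$
\lim_{\theta\downarrow0}\frac{\nu\,\delta_t(\rho,\sigma_\theta)}{\theta^2}=\omega(0)-\omega(1)\le-\omega'(0)\le\frac2{L^2}\sum_{i,j=1}^L\sqrt{a_ia_j}\,\bigl|\mu^{[1]}(a_i,a_j)\bigr|\le\frac CL.
$$

Since $1/L\le2t$, the theorem follows. ∎

Letting $\theta\downarrow0$ shows that the exponent two in (3) cannot be lowered for any $0<t<1$. Moreover, for each fixed sufficiently large bound on $K$, Theorems 5.1 and 5.2 show that the best constant in (3) is $O(\sin\pi t)$. Theorem 4.4 attains this rate up to the logarithm.

## 6 Discussion and outlook

For invertible states and $t<1$, the geodesic and Umegaki deficits share more than a zero set: the first dominates a dimension-free multiple of the second. When $t$ is bounded away from zero and $K$ is large, the best multiple is of order $(1-t)/K$. The factor $1-t$ measures the approach to the larger BS equality class. The factor $1/K$ appears because $D^t$ may register a loss only through a subspace of $\rho$-weight about $1/K$, although that loss prevents recovery of the pair.

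### 6.1 Open problems

1. **The logarithm.** We do not know whether $\log(2/\sin\pi t)$ can be removed from (3). It is absent from (2) and (22).

2. **The joint regime $t\downarrow0$, $K\to\infty$.** The number $\gamma$ in Theorem 5.1 depends on $t_0$, as it must, since $c_*(0,\kappa)=1$. The order of $c_*(t,\kappa)$ in this joint limit remains undetermined.

3. **Dependence on the smallest eigenvalue alone.** The states of Theorem 5.1 and their outputs are bounded below by $cN^{-1}I$. For $t$ bounded away from zero, the factor $\varepsilon^2$ in (23) therefore cannot be replaced by $\varepsilon^p$ with $p<1$. We have not determined the best power between one and two.

4. **Other generators.** Our results concern the generator $x\log x$. The optimal constants for the $(t,\alpha)$-Rényi divergences of [2] remain to be found.
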